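\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{cthm}[1]
  {\renewcommand\theinnercustomthm{#1}\innercustomthm}{\endinnercustomthm}
\newtheorem{innercustomprop}{Proposition}
\newenvironment{cprop}[1]
  {\renewcommand\theinnercustomprop{#1}\innercustomprop}{\endinnercustomprop}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}

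\title{On the List Size of Convex Top-$k$ Surrogate Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-$k$ classifiers are usually trained by minimizing a convex surrogate loss. Yang and Koyejo asked whether this succeeds when some linear scorer has zero top-$k$ error, and showed that for cross entropy it need not. We answer the question for all convex surrogates, and determine how many extra guesses convexity costs. For $k\ge2$, inputs in $\R^d$ with $d\ge4$, and sufficiently many classes, the shortest list with which a convex surrogate can reach zero error has size between $(k-1)(d-2)+1$ and $(k-1)(d+1)$. The upper bound is attained by a new hinge loss built on the centerpoint theorem. The lower bound allows any finite number of parameters, any feature map and any decoder, and it holds on finite input sets. In particular, on linearly top-$2$ separable data with fewer than $d$ classes, no convex surrogate can reliably rule out even one class. The proof shows that a consistent convex surrogate, however irregular its features, gives rise to a system of polynomial inequalities, and then exhibits scorers for which that system has no solution.
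\end{abstract}

\section{Introduction}
Suppose some linear scorer always ranks the true label among its $k$ highest classes. We would like to learn, by convex minimization, a short list of guesses that always contains the true label. For $k=1$ this is linearly separable classification, and the multiclass hinge loss needs only one guess. \citet{YK20} raised the question for $k\ge2$. They showed that two nonconvex hinge losses succeed with $k$ guesses, whereas cross entropy fails despite being top-$k$ calibrated.

One could hope to repair this with a better convex loss, with richer features, with a better way of decoding the scores, or with a few more guesses. We show that the first three do not suffice, even in combination, and that the number of guesses must grow by a factor proportional to the input dimension.

\paragraph{Main Contributions.}
Let there be $M$ classes and inputs in $\R^d$, where $M>k\ge2$.
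\begin{itemize}
\item We give a convex, piecewise affine loss which is consistent on all linearly top-$k$ separable distributions with lists of size $(k-1)(d+1)$, whatever the number of classes.
\item For $d\ge4$, we prove that every consistent convex surrogate needs lists of size at least $\min\{M,(k-1)(d-2)+1\}$. For large $M$ the optimal list size is therefore $(k-1)(d+O(1))$. No regularity is assumed of the features or the decoder. The loss need not be smooth or polyhedral, attain its infimum, or vanish on separable data.
\item Our main tool is a general theorem that replaces arbitrary features of bounded dimension by polynomials. It applies to list prediction, where the data does not determine which classes must be rejected.
\end{itemize}

\subsection{Notation}
We write $[M]=\{1,\dots,M\}$ and $(t)_+=\max\{t,0\}$. The $j$th largest entry of a vector $s$ is $s_{[j]}$. The supremum norm is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $\sgn$ takes values in $\{-1,0,1\}$. An \emph{example} is a pair $(x,y)\in\R^d\times[M]$. Unless a distribution is specified, ``measure'', ``fraction'' and ``a.e.''\ refer to Lebesgue measure.

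\subsection{Related Work}
Over all measurable predictors, convexity is no obstacle to top-$k$ consistency. Cross entropy is consistent \citep{LHS16,YK20}, and \citet{FFGT22} found a consistent polyhedral loss, refuting a conjecture of \citet{YK20}. In that setting the resource of interest is the prediction dimension \citep{RA16}. Consistency for a restricted class on separable data goes back to \citet{LS13}, and \citet{ZA20} showed for $k=1$ that changing the scoring class can restore it. The $H$-consistency bounds of \citet{AMMZ22}, extended to top-$k$ by \citet{CMMMZ24}, contain minimizability gaps which need not vanish for linear scorers. \citet{CP23} characterize list learnability with no restriction on the algorithm. Here such a learner needs only $k$ guesses, so our lower bound is a cost of convexity alone.

Limits of feature maps are classically measured by sign-rank \citep{BES02}, and \citet{CMW24} study the dimension needed to reduce binary classification to convex optimization. With three classes and two guesses, the obstruction in our problem is the sign-rank of an intersection of two halfspaces. This is the closest earlier line of work. \citet{MP69} and \citet{She13} bounded the degree of polynomials representing such intersections, \citet{BMT21} and \citet{HHPTZ22} studied their sign-rank, and \citet{BJ26} proved that unbounded-error communication is not closed under intersection. Our subject is lists longer than $k$. There no particular class is ever forced off the list, so there is no prescribed sign matrix to which such bounds could be applied.

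Several ingredients are classical. We use the centerpoint theorem \citep{Rad46} and the differentiation argument for sums of ridge functions \citep{DS84}. The proof of Proposition~\ref{prop:weights} is an elementary instance of the fan arguments of real algebraic geometry \citep{ABR96}. Our rescaling argument is similar in spirit to differentiation on the Heisenberg group \citep{CK10}, though it uses no result from that theory.

\section{Linear top-$k$ consistency}
We first fix the data and the learning methods under study.

\begin{definition}[Top-$k$ separability]
A distribution on $\R^d\times[M]$ is \emph{top-$k$ separable} if there is $W\in\R^{M\times d}$ such that $(Wx)_y>(Wx)_{[k+1]}$ almost surely. That is, $W$ has zero top-$k$ error however ties are broken.
\end{definition}

\begin{definition}[Convex surrogate]
A \emph{convex surrogate} with $D$ parameters and list size $L$ consists of a loss $\ell(\theta;x,y)\in[0,\infty)$, convex in $\theta\in\R^D$, and a decoder $h(\theta,x)\subseteq[M]$ with at most $L$ elements. It is \emph{consistent on} $\cX\subseteq\R^d$ if, for every top-$k$ separable distribution on $\cX\times[M]$ and every sequence $\theta_n$,
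\[
\E\,\ell(\theta_n;x,y)\to\inf_\theta\E\,\ell(\theta;x,y)
\quad\implies\quad
\Pr[y\notin h(\theta_n,x)]\to0 .
\]
\end{definition}

This includes every nonnegative convex loss applied to scores that are linear in a fixed finite-dimensional feature map, with or without a convex regularizer. The decoder may use all of $\theta$ and $x$ in any way. Minimizing a convex loss over linear scorers, as in \citet{YK20}, is the case $\theta=W$, $L=k$, with $h$ a top-$k$ selector.

\begin{theorem}\label{thm:main}
Let $M>k\ge2$.
\begin{enumerate}
\item For every $d\ge1$, there is a convex surrogate with list size $(k-1)(d+1)$ which is consistent on $\R^d$.
\item Let $d\ge4$ and $L<\min\{M,(k-1)(d-2)+1\}$. For every $D$ there is a finite set $\cX\subset\R^d$ on which no convex surrogate with $D$ parameters and list size $L$ is consistent.
\end{enumerate}
\end{theorem}

In part 2 the set $\cX$ is chosen before the surrogate, so the features may be tailored to it. Taking $L=k$, or $k=2$ and $L=M-1$, gives the following.

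\begin{corollary}
Let $M>k\ge2$ and $d\ge4$. No convex surrogate with list size $k$ is consistent on $\R^d$. If $k=2$ and $M<d$, then no convex surrogate with list size $M-1$ is consistent on $\R^d$.
\end{corollary}

We prove part 1 in Section~\ref{sec:upper} and part 2 in Section~\ref{sec:lower}.

\section{A consistent hinge-like loss}\label{sec:upper}
Put $L=(k-1)(d+1)$. If $M\le L$ we may output every class, so assume $M>L$. For every $J\subseteq[M]$ of size $L+1$, the parameter $\theta$ specifies affine functions $g_{J,y}:\R^d\to\R$, $y\in J$, with $\sum_{y\in J}g_{J,y}=0$. These parameters form a vector space of dimension $(d+1)L\binom{M}{L+1}$. Define
\begin{equation}\label{eq:hinge}
\ell(\theta;x,y)=\sum_{J\ni y}\bigl(1-g_{J,y}(x)\bigr)_+,
\qquad
h(\theta,x)=\{y: g_{J,y}(x)>0\text{ for all }J\ni y\}.
\end{equation}
The list contains no entire set $J$, so its size is at most $L$. To show that the loss can be driven to zero, we need linear functions that reject a member of each $J$ without rejecting a top-$k$ class.

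\begin{lemma}\label{lem:center}
Let $W$ have rows $W_y$, and let $O_y=\{x:(Wx)_y>(Wx)_{[k+1]}\}$. For every $J$ of size $L+1$ there are a nonempty $J'\subseteq J$ and vectors $(v_y)_{y\in J'}$ with sum zero such that $v_y\cdot x>0$ for all $y\in J'$ and $x\in O_y$.
\end{lemma}
\begin{proof}
The centerpoint theorem states that for any $n$ points of $\R^d$, counted with multiplicity, there is a point $u$ such that every closed halfspace containing $u$ contains at least $n/(d+1)$ of them \citep{Rad46}. Apply it to $(W_y)_{y\in J}$. Since $(L+1)/(d+1)>k-1$, each such halfspace contains at least $k$ of these rows. Hence $(Wx)_{[k]}\ge u\cdot x$ for all $x$, and so $(W_y-u)\cdot x\ge0$ on $O_y$. As $O_y$ is open, the inequality is strict whenever $W_y\ne u$.

Let $J_0=\{y\in J:W_y=u\}$. Suppose $J_0$ has fewer than $k$ elements. Then $u$ is a convex combination $\sum_{y\in J\setminus J_0}\alpha_yW_y$, since otherwise a closed halfspace containing $u$ would miss all these rows. Take $J'=\{y:\alpha_y>0\}$ and $v_y=\alpha_y(W_y-u)$.

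Otherwise choose $k$ classes in $J_0$. Let $y$ be one of them, and let $y'\in J$ be a class not among them. Take $J'=\{y,y'\}$ and $v_{y'}=-v_y=W_{y'}-u$. If $W_{y'}=u$, then $k+1$ classes are always tied, and $O_y=O_{y'}=\emptyset$. If not, then $v_{y'}\cdot x>0$ on $O_{y'}$ as shown above. On $O_y$ the $k$ chosen classes beat all others, so $v_y\cdot x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.1]
Let $W$ separate the distribution, so that $x\in O_y$ almost surely. For each $J$, take $J'$ and $v_y$ from Lemma~\ref{lem:center}. Set $g_{J,y}=1$ for $y\in J\setminus J'$ and $g_{J,y}(x)=t\,v_y\cdot x-b_J$ for $y\in J'$, where $t>0$ and the constant $b_J\in[0,L]$ makes the sum zero. Almost surely, each term of \eqref{eq:hinge} is at most $L+1$ and tends to zero as $t\to\infty$. By dominated convergence the infimum of the surrogate risk is zero. Since $\one[y\notin h(\theta,x)]\le\ell(\theta;x,y)$, the surrogate is consistent.
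\end{proof}

\section{Linear inconsistency}\label{sec:lower}
The lower bound has three steps. A consistent surrogate yields low-dimensional linear rules for rejecting a class. Such rules can be replaced by polynomials. For suitable scorers, no such polynomials exist.

\subsection{Exclusion rank}
Fix $r\ge1$. A \emph{point} is a pair $x=(p,q)\in\R\times\R^r$. A \emph{line} is a pair $w=(m,c)\in\R^r\times\R^r$, consisting of a slope and an intercept. Their \emph{offset} is
\[
P(w,x)=q-pm-c\in\R^r .
\]
Given $u_1,\dots,u_{M_0}\in\R^r$ with $M_0>k$, a line $w$ assigns the score $u_y\cdot P(w,x)$ to class $y$. When $r\le d-2$ we identify $x$ with the input $(1,p,q,0,\dots,0)\in\R^d$, and these scores are linear in the input. Class $y$ is strictly in the top $k$ exactly when $P(w,x)$ lies in the open cone
\begin{equation}\label{eq:cones}
R_y=\{z\in\R^r: u_y\cdot z>(u_1\cdot z,\dots,u_{M_0}\cdot z)_{[k+1]}\}.
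\end{equation}
Here a cone is any set invariant under positive scaling; it need not be convex.

\begin{definition}[Exclusion rank]
Let $R_1,\dots,R_{M_0}\subseteq\R^r$ be open cones, and let $\cW,\cX$ be finite sets of lines and points. An \emph{exclusion scheme} consists of maps $\psi:\cW\to\R^{D}$ and $\phi:\cX\to\R^{D'}$ and bilinear forms $B_1,\dots,B_{M_0}$ with sum zero, such that
\[
P(w,x)\in R_y\implies B_y(\psi(w),\phi(x))>0 .
\]
The \emph{exclusion rank} of $(\cW,\cX)$ is the least possible $D+D'$. We say the cones have \emph{bounded exclusion rank} if it is bounded over all finite $(\cW,\cX)$.
\end{definition}

Because the forms sum to zero, a scheme rejects at least one class at every pair $(w,x)$.

\begin{proposition}\label{prop:reduce}
Let $r\le d-2$ and $\max\{k,L\}<M_0\le M$. Suppose the cones \eqref{eq:cones} do not have bounded exclusion rank. Then for every $D$ there is a finite $\cX\subset\R^d$ on which no convex surrogate with $D$ parameters and list size $L$ is consistent.
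\end{proposition}

The proof is in Appendix~\ref{app:reduce}. If the examples of each separable sample had a common minimizer, it would follow by separating convex sets. A general convex loss trades examples off against each other. We remove the trade-offs by adding to every sample a fixed set of examples whose dual certificates have maximal rank.

\subsection{From features to polynomials}
\begin{theorem}\label{thm:poly}
Suppose the open cones $R_1,\dots,R_{M_0}\subseteq\R^r$ have bounded exclusion rank. Then there are nonzero homogeneous polynomials $\pi_1,\dots,\pi_{M_0}$ on $\R^r$ such that $\pi_y\ge0$ on $R_y$ for each $y$, and there is no $z$ at which all $\pi_y(z)$ are positive.
\end{theorem}

The proof is in Appendix~\ref{app:poly}; we outline it here. In a scheme of least dimension, no linear function of the features can oscillate everywhere, since averaging nearby feature vectors would then save a dimension. This regularity holds in every region equivalent to the unit cube under the symmetries of $P$, including long thin tubes. So, near incident pairs, the scheme barely changes when the point slides along the line or the line turns about the point. After rescaling, it converges to a function of $P$ alone, and finite rank forces that function to be a polynomial. The delicate step is to find a normalization under which the limit is neither zero nor infinite.

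\subsection{Scorers with no polynomial rule}
Each additional dimension lets us add $k-1$ classes.

\begin{proposition}\label{prop:weights}
Let $k\ge2$ and $M_0>k$, and let $r\ge2$ be the least integer with $M_0\le(k-1)r+1$. There are $u_1,\dots,u_{M_0}\in\R^r$ whose cones \eqref{eq:cones} have the following property. If $\pi_y$ are nonzero homogeneous polynomials with $\pi_y\ge0$ on $R_y$, then all $\pi_y$ are positive at a common point.
\end{proposition}
\begin{proof}
We use induction on $r$, maintaining also that the $u_y$ are distinct vertices of their convex hull.

If $r=2$, then $k<M_0<2k$. Take the vertices of a regular $M_0$-gon centered at the origin. The cone $R_y$ contains an open sector of angle $2\pi k/M_0>\pi$. Thus $R_y\cap(-R_y)$ is a nonempty open set, and $R_y\cup(-R_y)$ contains every nonzero vector. The first fact rules out odd degree for $\pi_y$. The second then gives $\pi_y\ge0$ everywhere. So all $\pi_y$ are positive off their zero sets.

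If $r>2$, take the configuration in $\R^{r-1}$ with $M_0-(k-1)>k$ vectors. Replace each vector $u$ by $(u,0)$, and call these classes old. For $k-1$ of the vectors, add a new class $(u,1)$. All of these are vertices of a prism, so they are vertices of their own convex hull. Let $R_y'\subseteq\R^{r-1}$ be the previous cone of an old class $y$. Let $T_y\subseteq R'_y$ be the nonempty open cone where it had the strictly highest score.

For each class, let $f_y(z)t^{n_y}$ be the nonzero part of $\pi_y(z,t)$ of lowest degree $e_y$ in $z$. Then $f_y$ is homogeneous, and as $\eps\downarrow0$,
\[
\pi_y(\eps z,\pm1)=\eps^{e_y}\bigl((\pm1)^{n_y}f_y(z)+O(\eps)\bigr).
\]
At $(\eps z,1)$ the new classes take the first $k-1$ places, and one place remains for the best old class. Hence $f_y\ge0$ everywhere if $y$ is new, and $f_y\ge0$ on $T_y$ if $y$ is old. At $(\eps z,-1)$ the new classes come last, so $(-1)^{n_y}f_y\ge0$ on $R'_y$ if $y$ is old. Since $f_y$ cannot vanish on all of $T_y$, the exponent $n_y$ of an old class is even. Therefore $f_y\ge0$ on $R'_y$.

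By induction, the old $f_y$ are all positive at some $z$. After a small perturbation of $z$, the new ones are positive too. Then all $\pi_y$ are positive at $(\eps z,1)$ for small $\eps$.
\end{proof}

\subsection{Obtaining inconsistency}
\begin{proof}[Proof of Theorem~\ref{thm:main}.2]
Let $M_0=\min\{M,(k-1)(d-2)+1\}$. It exceeds $L$ by assumption, and it exceeds $k$ because $d\ge4$ and $k\ge2$. Proposition~\ref{prop:weights} gives vectors in dimension $r\le d-2$. By Theorem~\ref{thm:poly}, their cones do not have bounded exclusion rank. Now apply Proposition~\ref{prop:reduce}.
\end{proof}

\section{Conclusion}
On linearly top-$k$ separable data, nonconvex losses need $k$ guesses. For $k\ge2$ and many classes, convex ones need $(k-1)(d+O(1))$, and a hinge loss achieves this. The failure of cross entropy found by \citet{YK20} is thus shared by every convex surrogate once $d\ge4$.

Some questions remain. Our bounds leave the $O(1)$ term between $-2$ and $1$. The loss \eqref{eq:hinge} has polynomially many parameters in $M$ for fixed $k$ and $d$, and we do not know whether polynomially many in $M$, $k$ and $d$ suffice. The lower bound uses compactness and gives no explicit bound on the size of $\cX$. It concerns convex risk minimization, and does not assert hardness for other algorithms.

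\begin{thebibliography}{99}
\bibitem[Andradas et~al.(1996)]{ABR96} C.~Andradas, L.~Br\"ocker, and J.~M. Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.
\bibitem[Awasthi et~al.(2022)]{AMMZ22} P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong. $H$-consistency bounds for surrogate loss minimizers. In \emph{ICML}, 2022.
\bibitem[Ben-David et~al.(2002)]{BES02} S.~Ben-David, N.~Eiron, and H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR}, 3, 2002.
\bibitem[Bun and Juvekar(2026)]{BJ26} M.~Bun and M.~Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.
\bibitem[Bun et~al.(2021)]{BMT21} M.~Bun, N.~S. Mande, and J.~Thaler. Sign-rank can increase under intersection. \emph{ACM Trans. Comput. Theory}, 13, 2021.
\bibitem[Charikar and Pabbaraju(2023)]{CP23} M.~Charikar and C.~Pabbaraju. A characterization of list learnability. In \emph{STOC}, 2023.
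\bibitem[Cheeger and Kleiner(2010)]{CK10} J.~Cheeger and B.~Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. \emph{Ann. of Math.}, 171, 2010.
\bibitem[Chornomaz et~al.(2024)]{CMW24} B.~Chornomaz, S.~Moran, and T.~Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
\bibitem[Cortes et~al.(2024)]{CMMMZ24} C.~Cortes, A.~Mao, C.~Mohri, M.~Mohri, and Y.~Zhong. Cardinality-aware set prediction and top-$k$ classification. In \emph{NeurIPS}, 2024.
\bibitem[Diaconis and Shahshahani(1984)]{DS84} P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Stat. Comput.}, 5, 1984.
\bibitem[Finocchiaro et~al.(2022)]{FFGT22} J.~Finocchiaro, R.~Frongillo, E.~Goodwill, and A.~Thilagar. Consistent polyhedral surrogates for top-$k$ classification and variants. In \emph{ICML}, 2022.
\bibitem[Hatami et~al.(2022)]{HHPTZ22} H.~Hatami, P.~Hatami, W.~Pires, R.~Tao, and R.~Zhao. Lower bound methods for sign-rank and their limitations. In \emph{APPROX/RANDOM}, 2022.
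\bibitem[Lapin et~al.(2016)]{LHS16} M.~Lapin, M.~Hein, and B.~Schiele. Loss functions for top-$k$ error: Analysis and insights. In \emph{CVPR}, 2016.
\bibitem[Long and Servedio(2013)]{LS13} P.~Long and R.~Servedio. Consistency versus realizable $H$-consistency for multiclass classification. In \emph{ICML}, 2013.
\bibitem[Minsky and Papert(1969)]{MP69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[Rado(1946)]{Rad46} R.~Rado. A theorem on general measure. \emph{J. London Math. Soc.}, 21, 1946.
\bibitem[Ramaswamy and Agarwal(2016)]{RA16} H.~G. Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 17, 2016.
\bibitem[Rockafellar(1970)]{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Sherstov(2013)]{She13} A.~A. Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.}, 42, 2013.
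\bibitem[Yang and Koyejo(2020)]{YK20} F.~Yang and S.~Koyejo. On the consistency of top-$k$ surrogate losses. In \emph{ICML}, 2020.
\bibitem[Zhang and Agarwal(2020)]{ZA20} M.~Zhang and S.~Agarwal. Bayes consistency vs.\ $H$-consistency: The interplay between surrogate loss functions and the scoring function class. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Additional Proofs}
The two deferred results are restated below, each after the lemmas it needs.

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}
Fix a convex surrogate with $D$ parameters which is consistent on $\cX$. A \emph{sample} $A$ is a finite list of examples from $\cX\times[M]$, with repeats allowed, and $A+S$ denotes concatenation. Write $\ell_i(\theta)$ for the loss on example $i$. We say $\theta$ is \emph{correct} on $(x,y)$ if $y\in h(\theta,x)$. For positive weights $\mu=(\mu_i)_{i\in A}$, put
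\[
F(\mu)=\inf_\theta\sum_{i\in A}\mu_i\ell_i(\theta).
\]
This function is concave and finite, hence continuous on the open orthant. If $A$ is separable, consistency implies that every $\theta$ whose weighted loss is close enough to $F(\mu)$ is correct on all of $A$.

A \emph{certificate} for $\mu$ is a family of affine functions $a_i\le\ell_i$ with $\sum_i\mu_ia_i\equiv F(\mu)$. Certificates exist. Indeed, finite convex functions $f_i$ on $\R^D$ satisfy $(\sum f_i)^*(0)=\min\{\sum f_i^*(v_i):\sum v_i=0\}$ \citep[Theorem~16.4]{Roc70}, and we take $f_i=\mu_i\ell_i$ and $\mu_ia_i(\theta)=v_i\cdot\theta-f_i^*(v_i)$. The \emph{rank} of a certificate is the dimension of the span of its gradients $\nabla a_i$. Let $\rk(\mu)\in\{0,\dots,D\}$ be the least rank of a certificate for $\mu$.

\begin{lemma}\label{lem:anchor}
Let $\mu^0$ be positive weights on a nonempty sample $A$. There are convex sets $C_e(\gamma)\subseteq\R^D$, defined for all examples $e$ and all $\gamma>0$, with the following property. Suppose $A+S$ is separable, and all positive weights on $A+S$ have rank at most $\rk(\mu^0)$. Then:
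\begin{enumerate}
\item $\bigcap_{j\in S}C_j(\gamma)\ne\emptyset$ for every $\gamma>0$.
\item For all small enough $\gamma$ and all $j\in S$, every $\theta\in C_j(\gamma)$ is correct on $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t^0\in\R^A$ be a limit point of the loss vectors $(\ell_i(\theta))_{i\in A}$ along a minimizing sequence for $\mu^0$. Define
\begin{gather*}
C(\gamma)=\{\theta:\ell_i(\theta)\le t_i^0+\gamma\text{ for all }i\in A\},\qquad
v_e=\sup_{\gamma>0}\ \inf_{\theta\in C(\gamma)}\ell_e(\theta),\\
C_e(\gamma)=\{\theta\in C(\gamma):\ell_e(\theta)\le v_e+\gamma\}.
\end{gather*}
These sets are convex and do not depend on $S$. Put $r_0=\rk(\mu^0)$. Below, $i$ ranges over $A$ and $j$ over $S$, and $(\mu,\eps)$ denotes weights $\mu$ on $A$ and $\eps$ on each member of $S$.

\emph{Step 1: limits of certificates.} Let $\mu^n\to\mu>0$ and $\eps_n\to0$, and let $a^n$ be certificates for $(\mu^n,\eps_n)$. The affine functions $\mu_i^na_i^n$ and $\eps_na_j^n$ are uniformly bounded above on the unit ball, and their sum is nonnegative. So they converge along a subsequence. The limit of $\eps_na_j^n$ is nonpositive everywhere, hence constant, and so $\eps_n\nabla a_j^n\to0$. The limits $a_i\le\ell_i$ therefore have a constant sum $\sum\mu_ia_i$. This constant is at least $\lim F(\mu^n)=F(\mu)$, and it cannot be larger. Thus $(a_i)$ is a certificate for $\mu$.

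The same argument without $S$ shows that $\rk$ is lower semicontinuous. Choose $\rho>0$ with $2\rho<\min_i\mu_i^0$ such that $\rk(\mu)\ge r_0$ whenever $\|\mu-\mu^0\|\le\rho$.

We claim that some $\eps>0$ has the following property. For $\|\mu-\mu^0\|\le\rho$, every certificate for $(\mu,\eps)$ of rank at most $r_0$ satisfies
\begin{equation}\label{eq:span}
\nabla a_j\in\operatorname{span}\{\nabla a_i:i\in A\}\ \text{ for all }j,
\qquad
\eps\sum_j\nabla a_j=\sum_i\kappa_i\nabla a_i\ \text{ for some }\|\kappa\|<\rho .
\end{equation}
Otherwise take counterexamples with $\eps_n\to0$, and pass to a limit as above. The limit certificate has rank at least $r_0$. So for large $n$ the matrix $(\nabla a_i^n)_{i\in A}$ has rank exactly $r_0$, and its nonzero singular values are bounded away from zero. Its columns must then span every $\nabla a_j^n$. Since $\eps_n\sum_j\nabla a_j^n\to0$, we can take $\kappa^n\to0$, a contradiction.

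\emph{Step 2: fixing the losses on $A$.} Let $\mathcal T$ be the closure of the convex set
\[
\{(t,u)\in\R^A\times\R^S:\text{some }\theta\text{ has }\ell_i(\theta)\le t_i\text{ and }\ell_j(\theta)\le u_j\text{ for all }i,j\}.
\]
It lies in the nonnegative orthant, so $\mu^0\cdot t+\rho\|t-t^0\|+\eps\sum_ju_j$ has a minimizer $(t,u)$ on $\mathcal T$. By the optimality condition, $(t,u)$ also minimizes the linear function with coefficients $(\mu,\eps)$ on $\mathcal T$, where $\mu=\mu^0+\rho\zeta$ and $\zeta$ is a subgradient of $\|\cdot\|$ at $t-t^0$. These coefficients are positive, so $(t,u)$ is the limit of the loss vectors along a minimizing sequence $\theta_n$ for $(\mu,\eps)$.

By hypothesis, $(\mu,\eps)$ has a certificate $a$ of rank at most $r_0$. Every gap $\ell_i(\theta_n)-a_i(\theta_n)$ and $\ell_j(\theta_n)-a_j(\theta_n)$ tends to zero. It follows that $\theta_n$ is a minimizing sequence for \emph{any} nonnegative weights under which the gradients of $a$ sum to zero. By \eqref{eq:span}, the positive weights $\mu'=\mu+\kappa$ on $A$ alone are of this kind. Hence $\mu'\cdot t\le\mu'\cdot t^0$. Also $\mu^0\cdot t^0\le\mu^0\cdot t$. Adding the two inequalities,
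\[
0\ge(\mu'-\mu^0)\cdot(t-t^0)\ge(\rho-\|\kappa\|)\,\|t-t^0\|,
\]
and so $t=t^0$.

\emph{Step 3: one example at a time.} Fix $j$, and write $\nabla a_j=\sum_i\beta_i\nabla a_i$. For small $\lambda>0$, the weights $\nu=\mu'-\lambda\beta$ on $A$ and $\lambda$ on $j$ are positive, and the weighted gradients sum to zero. The infimum of this weighted loss is therefore $\nu\cdot t^0+\lambda u_j$. It follows that $\ell_j\ge u_j-O(\gamma)$ on $C(\gamma)$, so $v_j\ge u_j$. The sequence $\theta_n$ shows $v_j\le u_j$.

Thus $v_j=u_j$ for all $j$, and $\theta_n$ eventually lies in every $C_j(\gamma)$. This proves 1. Moreover, each point of $C_j(\gamma)$ is within $O(\gamma)$ of optimal for the weights $(\nu,\lambda)$. These are weights on a separable sample, so consistency proves 2.
\end{proof}

\begin{cprop}{\ref{prop:reduce}}
Let $r\le d-2$ and $\max\{k,L\}<M_0\le M$. Suppose the cones \eqref{eq:cones} do not have bounded exclusion rank. Then for every $D$ there is a finite $\cX\subset\R^d$ on which no convex surrogate with $D$ parameters and list size $L$ is consistent.
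\end{cprop}
\begin{proof}
Say a line $w$ \emph{allows} $(x,y)$ if $y\le M_0$ and $P(w,x)\in R_y$. This is an open condition on $w$. A finite sample allowed by one line is separable: give the classes beyond $M_0$ a very negative constant score.

Take $(\cW,\cX')$ of exclusion rank greater than $M_0(D+1)$. For $b>0$, the maps
\[
(m,c)\mapsto(m_0+bm,\,c_0+bc),\qquad (p,q)\mapsto(p,\,c_0+bq+pm_0)
\]
multiply offsets by $b$, so they preserve exclusion rank. Hence $\cW$ can be placed inside any nonempty open set of lines.

We build a finite tree. Each node carries a sample $A$, a nonempty open set $U$ of lines allowing $A$, and a pair $(\cW,\cX')$ as above with $\cW\subset U$. At the root, $A$ is a single example allowed by some line. (Such an example exists, since if all $R_y$ were empty the exclusion rank would be zero.) For $w\in\cW$, let $S_w$ list the examples on $\cX'$ that $w$ allows. The node has one child for each $w$, with sample $A+S_w$ and the set of lines in $U$ allowing $S_w$. Stop at depth $D$, and let $\cX$ consist of all points that occur.

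Suppose a surrogate is consistent on $\cX$. Start at the root with weight $1$. Whenever the sample of some child admits positive weights of larger rank than the current weights, move to that child with those weights. Ranks lie in $\{0,\dots,D\}$. So we reach a node and weights $\mu^0$ for which Lemma~\ref{lem:anchor} applies with $S=S_w$ for every $w\in\cW$.

Choose $\gamma$ small enough for all these $w$, and choose $\theta_w\in\bigcap_{j\in S_w}C_j(\gamma)$. For $x\in\cX'$ and $y\le M_0$, let
\[
Q_{x,y}=\conv\{\theta_w:w\in\cW\text{ allows }(x,y)\}\subseteq C_{(x,y)}(\gamma).
\]
Every point of $Q_{x,y}$ is correct on $(x,y)$. Since $L<M_0$, we get $\bigcap_yQ_{x,y}=\emptyset$.

There are then affine functions $g_{x,y}$ on $\R^D$ with $\sum_yg_{x,y}=0$ and $g_{x,y}>0$ on $Q_{x,y}$. If some $Q_{x,y}$ is empty, constants will do. Otherwise, strictly separate the compact convex set $\prod_yQ_{x,y}$ from the diagonal subspace. This gives linear functions with sum zero whose minima over the sets $Q_{x,y}$ have positive sum, and we add suitable constants with sum zero.

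Now $(w,x)\mapsto(g_{x,y}(\theta_w))_y$ is an exclusion scheme. Its line features are $(\theta_w,1)\in\R^{D+1}$, and its point features are the tuples $(g_{x,y})_y$, which lie in a space of dimension $(M_0-1)(D+1)$. This contradicts the choice of $(\cW,\cX')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

\paragraph{Symmetries.}
Let $X_0=[-1,1]^{r+1}$ and $W_0=[-1,1]^{2r}$ be the unit cubes of points and lines. A \emph{cell of level $n$} is one of their closed dyadic subcubes of half-side $2^{-n}$. A \emph{flag} is a triple $\xi=(p_0,q_0,m_0)$, viewed as a point together with a line through it. For a flag $\xi$ and $a,b>0$, define $g=g(\xi,a,b)$ on points and on lines by
\[
g(p,q)=(p_0+ap,\ q_0+abq+apm_0),\qquad
g(m,c)=\bigl(m_0+bm,\ q_0+abc-p_0(m_0+bm)\bigr).
\]
These affine maps form a group, and $P(gw,gx)=ab\,P(w,x)$. We call $gW_0\times gX_0$ the \emph{box} $g$. Its point side and line side are
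\begin{align*}
gX_0&=\{(p,q):|p-p_0|\le a,\ |q-q_0-(p-p_0)m_0|\le ab\},\\
gW_0&=\{(m,c):|m-m_0|\le b,\ |c+p_0m-q_0|\le ab\}.
\end{align*}
A \emph{dilation} is a map $g(0,a,a)$. Let $G_N$ be the compact set of maps with $|\xi|\le N$ and $a,b\in[1/N,N]$. Every cell of level $n$ is a side of a box in $G_{2^n}$: use $m_0=0$, $a=2^{-n}$, $b=1$ for points, and $p_0=0$, $a=1$, $b=2^{-n}$ for lines.

\paragraph{Good systems.}
The following definitions depend on an integer $n_0$, which Lemma~\ref{lem:start} will fix. A vector-valued map $\phi$ on points is \emph{porous in $g$} if for every vector $\lambda$ there is a cell $C\subseteq X_0$ of level $n_0$ such that $\sgn(\lambda\cdot\phi)$ is constant on $gC$. The definition for maps on lines is the same. Porosity is preserved by linear maps of the values, and by multiplication by a positive function.

A \emph{system} of dimensions $(D_y)_{y\le M_0}$ consists of Borel maps $\psi_y$ on lines and $\phi_y$ on points, each taking finitely many values in $\R^{D_y}$. Its kernels are $K_y(w,x)=\psi_y(w)\cdot\phi_y(x)$. A \emph{rule} is a Borel set $\cS\subseteq\R^r\times\{0,1\}^{M_0}$ invariant under positive scaling of the first coordinate. A system is \emph{$N$-good} for $\cS$ if
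\begin{itemize}
\item all its maps are porous in every $g\in G_N$, and
\item the pairs $(w,x)\in[-N,N]^{3r+1}$ with $\bigl(P(w,x),(\one[K_y(w,x)>0])_y\bigr)\notin\cS$ have measure at most $1/N$.
\end{itemize}
A rule is \emph{solvable} if, for some fixed dimensions, it has $N$-good systems for all $N$. The invariance of $\cS$ and the compactness of the sets $G_N$ give the following fact.
\begin{quote}
$(\star)$ For all $N$ and $N'$, the composition of a sufficiently good system with any $g\in G_{N'}$ is $N$-good.
\end{quote}

\begin{lemma}\label{lem:start}
Suppose the cones have bounded exclusion rank. Then, for a suitable $n_0$, the following rule is solvable:
\[
\cS_0=\{(z,\sigma):\sigma_y=1\text{ whenever }z\in R_y,\text{ and }\sigma\ne(1,\dots,1)\}.
\]
\end{lemma}
\begin{proof}
A \emph{level-$n$ scheme} is defined like an exclusion scheme, but it assigns features to the level-$n$ cells $C'\subseteq W_0$ and $C\subseteq X_0$, and requires $B_y(\psi(C'),\phi(C))>0$ only when $P(C'\times C)\subseteq R_y$. Let $\rho_n$ be its least total dimension. Choosing a representative of each cell shows that $\rho_n$ is bounded. Choosing a subcell of each cell shows that $\rho_n$ is nondecreasing. Fix $n_0\ge1$ such that $\rho_n=\rho_{n_0}$ for all $n\ge n_0$.

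View an optimal level-$n$ scheme as a pair of piecewise constant maps, extended by zero outside the unit cubes, and compose it with a dilation. Let $Z_y\subseteq\{P\in R_y\}$ be any compact sets. If the dilation is small enough, and then $n$ is large enough, the resulting maps satisfy $B_y(\psi(w),\phi(x))>0$ on $Z_y$.

Given $N$, let $Z_y$ contain $g(C'\times C)$ for all $g\in G_N$ and all level-$n_0$ pairs with $P(C'\times C)\subseteq R_y$. Let it also contain all of $\{P\in R_y\}\cap[-N,N]^{3r+1}$ except for measure $1/(NM_0)$. Since the forms sum to zero, the kernels $K_y=B_y(\psi,\phi)$ meet the measure condition for $\cS_0$.

Suppose $\phi$ is not porous in some $g\in G_N$, as witnessed by $\lambda$. Then $\lambda\ne0$, and for each level-$n_0$ cell $C$ the convex hull of $\phi(gC)$ meets $\lambda^\perp$. Assign to $C$ a vector in this intersection, and to each $C'$ any vector in $\psi(gC')$. The required inequalities survive convex combinations. We obtain a level-$n_0$ scheme of total dimension $\rho_{n_0}-1$, which is impossible. The same argument applies to $\psi$. Finally, each $K_y$ is the inner product of linear images of $\psi$ and $\phi$ in $\R^{\rho_{n_0}}$, so we have an $N$-good system.
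\end{proof}

The main step makes one class polynomial while keeping everything already achieved.

\begin{proposition}\label{prop:step}
Let $\cS$ be solvable and let $y\le M_0$. There is a nonzero homogeneous polynomial $\pi_y$ such that the rule $\{(z,\sigma)\in\cS:\sigma_y=\one[\pi_y(z)>0]\}$ is solvable.
\end{proposition}

Keep the other dimensions fixed, and let $D=D_y$ be the least dimension for which $\cS$ is solvable. If $D=0$, take $\pi_y=-1$. So assume $D\ge1$. In Lemmas~\ref{lem:regular}--\ref{lem:ridge}, systems have these dimensions, goodness refers to $\cS$, and we write $\psi,\phi,K$ for $\psi_y,\phi_y,K_y$. We rescale each nonzero value of $\psi$ and $\phi$ to have supremum norm $1$. This does not affect goodness.

\begin{lemma}\label{lem:regular}
For every $\eps>0$ there is $j$ such that the following holds for every $2^j$-good system, every $\lambda\in\R^D$ and every $t\in\R$. The function $\sgn(\lambda\cdot\phi-t)$ is constant on all but an $\eps$ fraction of the level-$j$ cells of $X_0$. The same holds for $\psi$ on $W_0$.
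\end{lemma}
\begin{proof}
First let $t=0$. By porosity, each cell of level $in_0\le j$ has a subcell of level $(i+1)n_0$ on which the sign is constant. So the fraction of level-$in_0$ cells with nonconstant sign is at most $(1-2^{-2rn_0})^i$.

For general $t$, we claim that $\sgn(\lambda\cdot\phi-t)$ is determined by the signs of the $3D$ linear forms $\phi^{(l)}$ and $\lambda\cdot\phi\pm t\phi^{(l)}$, where $\phi^{(l)}$ are the coordinates of $\phi$. The first $D$ forms tell whether $\phi=0$. If $\phi\ne0$, then $|\phi|=1$, and $\lambda\cdot\phi-t$ is the minimum of the other $2D$ forms when $t\ge0$ and their maximum when $t<0$. A union bound completes the proof.
\end{proof}

Call a set of points \emph{$\tau$-thin} if there is $\lambda$ with $|\lambda|=1$ and $|\lambda\cdot\phi|\le\tau$ on the set. Thin sets of lines are defined using $\psi$. Because $D$ is minimal, thinness passes between points and lines with no loss in $\tau$.

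\begin{lemma}\label{lem:thin}
There are $\eta>0$ and $j_1$ such that the following holds for every sufficiently good system. If one of $X_0,W_0$ is $\tau$-thin, then
\begin{enumerate}
\item $\tau>0$, and $|K|\le\tau$ on at least an $\eta$ fraction of $W_0\times X_0$;
\item the other cube has a $\tau$-thin cell of level $j_1$.
\end{enumerate}
Also, for each $\eps>0$, in every sufficiently good system $\phi$ and $\psi$ vanish on at most an $\eps$ fraction of $X_0$ and $W_0$, respectively.
\end{lemma}
\begin{proof}
Suppose $X_0$ is thin; the other case is the same. Choose $l$ with $|\lambda_l|=1$, and put $\phi'=\phi-(\lambda\cdot\phi)\lambda_le_l$, where $e_l$ is the $l$th basis vector. Then $\phi'$ takes values in $\lambda^\perp$. So $K'=\psi\cdot\phi'$ is an inner product of linear images of $\psi$ and $\phi$ in $\R^{D-1}$, and $|K-K'|\le\tau$ on $W_0\times X_0$.

By minimality, there is $N_0$ for which no system with $D_y=D-1$ is $N_0$-good. Compose with the dilation $g(0,1/N_0,1/N_0)$, which maps $[-N_0,N_0]^{3r+1}$ into $W_0\times X_0$. By $(\star)$ we may assume that the original system becomes $2N_0$-good. The system with $K'$ in place of $K$ is equally porous, so it must fail the measure condition for $N_0$. Hence $\one[K>0]\ne\one[K'>0]$ on a fraction $\eta>0$ of $W_0\times X_0$, where $\eta$ depends only on $N_0$ and $r$. At such pairs $K\ne K'$ and $|K|\le|K-K'|\le\tau$. This proves 1.

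By 1 and $(\star)$, a sufficiently good system has no $0$-thin cell of a given level. So on a cell where the first coordinate of $\phi$ or $\psi$ has constant sign, that sign is nonzero. Lemma~\ref{lem:regular} now gives the last assertion.

Using that assertion with $\eps=\eta/2$, we find $x$ with $|\phi(x)|=1$ such that $|\psi(w)\cdot\phi(x)|\le\tau$ on at least an $\eta/2$ fraction of $W_0$. By Lemma~\ref{lem:regular} with $t=\pm\tau$, this set of lines contains a cell of a fixed level $j_1$. This proves 2.
\end{proof}

\paragraph{Choosing the normalization.}
Let $\delta\to0$ through powers of $2$. By $(\star)$, choose for each $\delta$ a system whose composition with every $g\in G_{\delta^{-2}}$ is $\delta^{-1}$-good. We omit its dependence on $\delta$ from the notation. Every box used below has a bounded flag, and has $a,b$ between a constant multiple of $\delta$ and a constant. So for small $\delta$, Lemmas~\ref{lem:regular} and~\ref{lem:thin} apply uniformly in all these boxes.

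Let $\tau=\tau_\delta$ be the least number for which some cell of $X_0$ of half-side $\delta$ is $\tau$-thin. The minimum is attained, and it is positive by Lemma~\ref{lem:thin}.

A pair $(w,x)$ has coordinates $(\xi,z)$, where $\xi=(p,q,m)$ and $z=P(w,x)$. This change of coordinates preserves measure. Put $\Xi=[-1,1]^{2r+1}$ and $U_T=\{(\xi,z):\xi\in\Xi,\ |z|\le T\}$.

\begin{lemma}\label{lem:scale}
\leavevmode
\begin{enumerate}
\item There is $c_*>0$ such that, for small $\delta$, $|K|\le\tau$ on at least a $c_*$ fraction of $U_{3\delta}$.
\item For every $\eps>0$ there is $T$ such that, for small $\delta$, $|K|<\tau$ on at most an $\eps$ fraction of $U_{T\delta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of 1.} We spread thinness from one cell to a constant fraction of $X_0$. Here ``thin'' means $\tau$-thin, and implied constants do not depend on $\delta$.

Let $(p_0,q_0)$ be the center of a thin cell of half-side $\delta$. Choose $p_1\in\{\pm1/2\}$ so that $\Delta=p_1-p_0$ satisfies $1/2\le|\Delta|\le3/2$. Put $m_0=-q_0/\Delta$, so that $|m_0|\le2$. The point side of the box $g((p_0,q_0,m_0),\delta/3,1/10)$ lies in the thin cell. By Lemma~\ref{lem:thin}.2, a set of lines of the form
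\[
V=\{(m,c):|m-m_1|\le\sigma,\ |c+p_0m-q_1|\le\beta\},\qquad \sigma=2^{-j_1}/10,\quad \beta=\sigma\delta/3,
\]
is thin. Its slopes are within $1/10$ of $m_0$, and $|q_1-q_0|\le\delta/30$.

Take $\Omega(\delta^{-r})$ slopes $m'$ with $|m'-m_1|\le\sigma/2$, at mutual distance at least $\delta$. For each one, consider the box
\[
g\bigl((p_1,\,q_1+\Delta m',\,m'),\ 1/10,\ \beta/2\bigr).
\]
Its lines satisfy $|m-m'|\le\beta/2$ and $|c+p_0m-q_1|\le(1/10+3/2)\beta/2\le\beta$. So its line side lies in $V$ and is thin. Its point side is the tube
\[
|p-p_1|\le1/10,\qquad |q-q_1-(p-p_0)m'|\le\beta/20 .
\]
These tubes are disjoint, because $|p-p_0|\ge2/5$ on them and $\beta/20\le\delta/600$. They lie in $X_0$, because
\[
q_1+(p-p_0)m'=(q_1-q_0)+\Delta(m'-m_0)+(p-p_1)m'
\]
has norm at most $1/2$.

By Lemma~\ref{lem:thin}.2, each tube contains a thin subtube of slope $m'$, half-length $\sigma$ and half-width $\sigma\beta/2$. Since $|m'|\le3$, this subtube contains $\Omega(1/\delta)$ disjoint axis-parallel cubes of half-side $a=\sigma\beta/8$. In total we have $\Omega(\delta^{-r-1})$ disjoint thin cubes in $X_0$. Each is the point side of a box $g((p,q,0),a,1)$, which lies in $U_{3\delta}$ and has measure $\Omega(\delta^{2r+1})$. By Lemma~\ref{lem:thin}.1, $|K|\le\tau$ on a subset of $U_{3\delta}$ of measure $\Omega(\delta^r)$. The measure of $U_{3\delta}$ is $O(\delta^r)$.

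\textbf{Proof of 2.} Take $j$ from Lemma~\ref{lem:regular} for $\eps'=3^{-r-1}\eps$, and let $T=2^j$. Let $Q$ be a cell of $X_0$ of half-side $T\delta$, with center $(p_0,q_0)$. The pairs of $U_{T\delta}$ with $x\in Q$ make up a $3^{-r}$ fraction of $V_Q\times Q$, where $V_Q$ is the line side of $g((p_0,q_0,0),3T\delta,1)$.

If $\psi(w)\ne0$, then by the minimality of $\tau$ the set $\{x\in Q:|K(w,x)|<\tau\}$ contains no cell of half-side $\delta$. (Recall that $\phi$ takes finitely many values.) By Lemma~\ref{lem:regular}, it covers at most a $2\eps'$ fraction of $Q$. By Lemma~\ref{lem:thin}, $\psi$ vanishes on at most an $\eps'$ fraction of $V_Q$. So $|K|<\tau$ on at most a $3\eps'$ fraction of $V_Q\times Q$. Summing over $Q$ proves the claim.
\end{proof}

Write $g_\xi=g(\xi,\sqrt\delta,\sqrt\delta)$.

\begin{lemma}\label{lem:limit}
There are flags $\xi_\delta\in\Xi$ and a measurable $f:\R^r\to[-\infty,\infty]$ such that, along a subsequence,
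\[
\tau^{-1}K(g_{\xi_\delta}w,g_{\xi_\delta}x)\to f(P(w,x))\quad\text{for a.e. }(w,x).
\]
The function $f$ is essentially bounded on some ball, and is not a.e.\ zero.
\end{lemma}
\begin{proof}
Let $H=\arctan(K/\tau)$. Define two families of measure-preserving maps on pairs:
\[
\mathsf S_t(w,x)=\bigl(w,(p+t,\,q+tm)\bigr),\qquad
\mathsf R_v(w,x)=\bigl((m+v,\,c-pv),x\bigr).
\]
The first slides the point and the second turns the line. Both preserve $P$, and direct substitution gives
\begin{equation}\label{eq:conj}
g_\xi\circ\mathsf S_t=\mathsf S_{\sqrt\delta\,t}\circ g_\xi,\qquad
g_\xi\circ\mathsf R_v=\mathsf R_{\sqrt\delta\,v}\circ g_\xi .
\end{equation}

\emph{Step 1: small slides and turns.} Fix $T$, $t$ and $v$. We claim that the means over $U_{T\delta}$ of $|H\circ\mathsf S_{\sqrt\delta\,t}-H|$ and $|H\circ\mathsf R_{\sqrt\delta\,v}-H|$ tend to zero.

For the first, fix $w=(m,c)$ with $|m|\le1$ and $|c|\le3$. The tube $\{x:|p|\le1,\ |P(w,x)|\le T\delta\}$ is the point side of $g((0,c,m),1,T\delta)$. Apply Lemma~\ref{lem:regular} in this box with $\lambda=\psi(w)$ and finitely many thresholds. For every $\eps$ we get $j$, independent of $w$ and $\delta$, such that $H(w,\cdot)$ varies by at most $\eps$ on all but an $\eps$ fraction of the level-$j$ cells of the tube. The slide moves an $O(2^j\sqrt\delta)$ fraction of points out of their cell. So the mean over the tube tends to zero, uniformly in $w$. As $w$ varies, these pairs cover $U_{T\delta}$, and their total measure is a constant multiple of its measure.

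For the second, fix $x=(p,q)\in X_0$. Argue in the same way on the line side of $g((p,q,0),T\delta,1)$, which is $\{w:|m|\le1,\ |P(w,x)|\le T\delta\}$. In the coordinates of this box, a turn is a translation of the slope.

\emph{Step 2: choosing the flag.} Let $\xi=(p_0,q_0,m_0)$ be uniform in $\Xi$, and fix a pair $(w,x)$ with offset $z$. Then $g_\xi(w,x)$ has offset $\delta z$ and flag coordinate
\[
(p_0+\sqrt\delta\,p,\ \ q_0+\delta q+\sqrt\delta\,pm_0,\ \ m_0+\sqrt\delta\,m).
\]
As a function of $\xi$, this is affine, preserves volume, and moves points by $O(\sqrt\delta)$. Its law is therefore within $O(\sqrt\delta)$ of uniform on $\Xi$ in total variation, uniformly for $(w,x)$ in a bounded set.

Together with Step 1 and \eqref{eq:conj}, this shows that for each bounded set $Z$ and each $t,v$,
\begin{equation}\label{eq:invariant}
\int_Z\bigl(|H\circ g_\xi\circ\mathsf S_t-H\circ g_\xi|+|H\circ g_\xi\circ\mathsf R_v-H\circ g_\xi|\bigr)
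\end{equation}
tends to zero in expectation. Take a convergent series, with positive weights, of these bounded quantities, over rational $t,v$ and cubes $Z=[-N,N]^{3r+1}$ with $N\in\mathbb N$. Its expectation also tends to zero.

Apply Lemma~\ref{lem:scale} with $\eps=c_*/20$. By part 1, with probability at least $c_*/2-o(1)$,
\begin{equation}\label{eq:small}
|K\circ g_\xi|\le\tau\text{ on at least a $c_*/2$ fraction of }U_3 .
\end{equation}
By part 2 and Markov's inequality, with probability at least $1-c_*/10-o(1)$,
\begin{equation}\label{eq:large}
|K\circ g_\xi|\ge\tau\text{ on at least half of }U_T .
\end{equation}
So we can choose $\xi_\delta$ satisfying both, such that all the quantities \eqref{eq:invariant} in the series tend to zero.

\emph{Step 3: the limit.} Apply Lemma~\ref{lem:regular} to $\psi$ and $\phi$ in the boxes $g_{\xi_\delta}\circ g(0,N,N)$. It shows that on each bounded set, and for each $\eps$, the functions $H\circ g_{\xi_\delta}$ are eventually within $\eps$ in $L^1$ of their averages over one fixed finite partition. They are uniformly bounded, so a subsequence converges in $L^1_{\rm loc}$ and a.e.\ to some $H_\infty$.

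By \eqref{eq:invariant}, $H_\infty$ is invariant under $\mathsf S_t$ and $\mathsf R_v$ for rational $t,v$. By continuity in $L^1_{\rm loc}$, the same holds for all $t,v$. In the coordinates $(p,q,m,z)$, invariance under turns says that $H_\infty$ does not depend on $m$. Invariance under slides then gives $H_\infty(p+t,q+tm,z)=H_\infty(p,q,z)$ for a.e.\ $(t,m,p,q,z)$. So $H_\infty$ depends only on $z$. Put $f=\tan H_\infty$.

By \eqref{eq:small}, \eqref{eq:large} and Fatou's lemma, both $\{|f|\le1\}$ and $\{|f|\ge1\}$ have positive measure. In particular $f$ is not a.e.\ zero. Fix a line $w$ for which convergence holds at a.e.\ $x$. On the point side of a large fixed dilation, the sets $\{x:|K(g_{\xi_\delta}w,g_{\xi_\delta}x)|\le2\tau\}$ eventually have measure bounded away from zero. By Lemma~\ref{lem:regular}, each contains a cell of a fixed level, and along a subsequence it is the same cell. Since $P(w,\cdot)$ is an affine surjection, $|f|\le2$ a.e.\ on some ball.
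\end{proof}

\begin{lemma}\label{lem:ridge}
The function $f$ agrees a.e.\ with a polynomial.
\end{lemma}
\begin{proof}
Let $K^\delta=\tau^{-1}K\circ g_{\xi_\delta}$, a kernel of rank at most $D$. Call $w$ \emph{typical} if $K^\delta(w,x)\to f(P(w,x))$ for a.e.\ $x$. Almost every line is typical. For any typical lines $w_i=(m_i,c_i)$, $0\le i\le D$, there are unit vectors $\alpha^\delta$ with
\begin{equation}\label{eq:dependence}
\sum_{i=0}^D\alpha_i^\delta K^\delta(w_i,x)=0\quad\text{for all }x .
\end{equation}
Along a subsequence, $\alpha^\delta\to\alpha\ne0$.

\emph{Step 1: a polynomial on a ball.} Let $f$ be essentially bounded on the Euclidean ball $B(z_0,3\rho)$. Take typical lines with $\|m_i\|,\|c_i\|<\rho/2$. By \eqref{eq:dependence},
\[
\sum_i\alpha_if(q-pm_i-c_i)=0\quad\text{for a.e. }(p,q)\in(-1,1)\times B(z_0,2\rho).
\]
Choose $j$ with $\alpha_j\ne0$. The operator $\partial_p+m_i\cdot\nabla_q$ annihilates the $i$th term in the sense of distributions. Applying these operators for all $i\ne j$ gives
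\[
\prod_{i\ne j}\bigl((m_i-m_j)\cdot\nabla\bigr)f=0\quad\text{on }B(z_0,\rho).
\]
For some fixed $j$, this holds on a set of tuples $(m_0,\dots,m_D)$ of positive measure. Paired with any test function, the left side is a polynomial in the tuple. So it vanishes for all tuples. Thus all derivatives of $f$ of order $D$ vanish on $B(z_0,\rho)$, and there $f$ agrees a.e.\ with a polynomial $\tilde f$.

\emph{Step 2: enlarging the ball.} Suppose $f=\tilde f$ a.e.\ on an open Euclidean ball $B$. Let $z$ be a boundary point of $B$, with outward unit normal $\nu$. For small $\eps>0$, put
\[
w_i=(-2\eps i\nu,\ \eps i^2\nu),\qquad x_j=(j,\ z-\eps j^2\nu),\qquad x_*=(0,\ z-\eps\nu).
\]
Then
\[
P(w_i,x_j)=z-\eps(i-j)^2\nu,\qquad P(w_i,x_*)=z-\eps(1+i^2)\nu .
\]
All these offsets lie in $B$, except $P(w_j,x_j)=z$. The memberships persist on fixed neighborhoods of the points and lines. Replace each $w_i$ by a typical line so close to it that $P(w_j,\cdot)$ still maps the neighborhood of $x_j$ onto a neighborhood of $z$, for every $j$. Take $\alpha$ for these lines.

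Near $x_*$, \eqref{eq:dependence} gives $\sum_i\alpha_i\tilde f(P(w_i,x))=0$. This is a polynomial identity, so it holds for all $x$. Choose $j$ with $\alpha_j\ne0$. For a.e.\ $x$ near $x_j$, the terms of \eqref{eq:dependence} with $i\ne j$ converge to $\alpha_i\tilde f(P(w_i,x))$. Hence $K^\delta(w_j,x)\to\tilde f(P(w_j,x))$. So $f=\tilde f$ a.e.\ near $z$.

The boundary of $B$ is compact, so $f=\tilde f$ a.e.\ on a strictly larger concentric ball. The supremum of the radii for which this holds must therefore be infinite.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
By Lemmas~\ref{lem:limit} and~\ref{lem:ridge}, we may take $f$ to be a nonzero polynomial. Its zero set is null, so $\one[K\circ g_{\xi_\delta}>0]\to\one[f\circ P>0]$ a.e. Let $\pi_y$ be the nonzero homogeneous part of $f$ of lowest degree. Then $\one[f(a^2z)>0]\to\one[\pi_y(z)>0]$ for a.e.\ $z$ as $a\to0$.

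Given $N$, choose $a$ so that these two indicators, evaluated at $z=P(w,x)$, differ on measure at most $1/(3N)$ in $[-N,N]^{3r+1}$. Compose the system with $g_{\xi_\delta}\circ g(0,a,a)$. For small $\delta$ in the subsequence, the result is $3N$-good for $\cS$. Its $y$th indicator differs from $\one[f(a^2P)>0]$ on measure at most $1/(3N)$ in the same cube. So it is $N$-good for the new rule.
\end{proof}

\begin{cthm}{\ref{thm:poly}}
Suppose the open cones $R_1,\dots,R_{M_0}\subseteq\R^r$ have bounded exclusion rank. Then there are nonzero homogeneous polynomials $\pi_1,\dots,\pi_{M_0}$ on $\R^r$ such that $\pi_y\ge0$ on $R_y$ for each $y$, and there is no $z$ at which all $\pi_y(z)$ are positive.
\end{cthm}
\begin{proof}
Start from Lemma~\ref{lem:start}, and apply Proposition~\ref{prop:step} to $y=1,\dots,M_0$ in turn. Homogeneity keeps each new rule invariant under scaling. We obtain nonzero homogeneous polynomials $\pi_y$ for which
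\[
\{(z,\sigma)\in\cS_0:\sigma_y=\one[\pi_y(z)>0]\text{ for all }y\}
\]
is solvable. If $(z,(\one[\pi_y(z)>0])_y)\notin\cS_0$, then every system violates this rule at all pairs with offset $z$. So these $z$ form a null set. Thus $\pi_y>0$ a.e.\ on the open set $R_y$, and $\pi_y\ge0$ on $R_y$ by continuity. The set where all $\pi_y$ are positive is open and null, so it is empty.
\end{proof}

\end{document}
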